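# A short proof for nearest neighbor based conformal prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Györfi and Walk on the nearest neighbor prediction interval: strong consistency and rate of convergence of its conditional coverage probability and of its excess length. The coverage part reduces to the fact that a nearest neighbor count lies between two binomial expressions with the same mean. No consistency theorem for regression or quantile estimates, uniform deviation inequality, or distribution theory of order statistics is used. The original statements need a correction when the conditional distribution has atoms. Our versions allow atoms, and give the original conclusions whenever there are none.

AMS Classification: 62G08, 62G20.

Key words and phrases: prediction interval, conditional coverage probability, excess length, nearest neighbor estimate, binomial distribution

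## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. random elements of $\mathbb R^d\times\mathbb R$. From the sample

$$\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$$

one builds an interval $C_n(x)$ for the response at a new feature vector $x$. Its conditional coverage probability

$$\pi_n(x):=\mathbb P\{Y_{n+1}\in C_n(X_{n+1})\mid \mathcal D_n,\,X_{n+1}=x\}\tag{1}$$

should be close to a given level $1-\alpha\in(0,1)$, and its length should not exceed the optimal one.

Györfi and Walk [7, Theorems 2 and 3] studied both properties for a $k$-nearest-neighbor ($k$-NN) interval. For consistency they invoke the strong pointwise convergence theorem of Devroye [4] and a quantile theorem of Hansmann and Kohler [8]. For the coverage rate they extend a Vapnik–Chervonenkis type inequality to non-identically distributed variables, bound a random bias by a uniform order statistic, and integrate the two resulting tail bounds.

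In this note all these steps are replaced by two observations:

- The $k$-NN estimate of a probability can be compared directly with binomial counts in one nonrandom ball of probability $k/n$. The bias then becomes nonrandom too.
- The estimate has to be controlled at only finitely many nonrandom points, and the factor $\ln n$ in the rate pays for a union bound over them.

The underlying devices are old. Comparison of nearest neighbor estimates with fixed-radius estimates appears in Moore and Yackel [10] and Collomb [3]. Closest to our Lemma 1 is the comparison with the ball of probability $k/n$ used for the $L_1$ error by Devroye, Györfi, Krzyżak and Lugosi [5]; see also [6, Chapter 11]. Lemma 1 is a pointwise variant of it. The grid in Lemma 2 comes from the classical proof of the Glivenko–Cantelli theorem. Our contribution is to show that these devices suffice here, and to account for atoms.

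Chaudhuri and Dasgupta [1] also combine averages over balls with Lebesgue differentiation. They condition on the $(k+1)$-st neighbor and control its distance separately. Chen [2] adds the Dvoretzky–Kiefer–Wolfowitz inequality to this method to estimate conditional distribution functions, and Portier [11] uses empirical process theory. Our proof of the coverage theorem needs none of these conditioning, radius or uniformity arguments. For the explicit constants in the excess length bound we keep the conditional Hoeffding step of [7], together with their comparison at the optimal quantile level.

## 2 Conformal prediction

Assume throughout that the distribution $\mu$ of $X$ has a density. Let $\nu_x$ be a regular conditional distribution of $Y$ given $X=x$, let $F(\cdot\mid x)$ be its distribution function, and let

$$J(x):=\max_y\nu_x(\{y\})$$

be its largest point mass. For a distribution function $G$ and $0<u<1$, write

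$$G^{-1}_{low}(u):=\min\{y:G(y)\ge u\},\qquad G^{-1}_{up}(u):=\sup\{y:G(y)\le u\}.$$

The quantile at $u$ is called unique if these numbers agree. Either of them, say $q$, satisfies

$$G(q-)\le u\le G(q).\tag{2}$$

We recall the construction in [7]. Fix $x$ and abbreviate $F=F(\cdot\mid x)$. The optimal length is

$$\Delta^*(x):=\min_{0<p<\alpha}\left[F^{-1}_{low}(p+1-\alpha)-F^{-1}_{up}(p)\right].$$

As in [7], the minimum is assumed to be attained, at $p^*=p^*(x)$.

Let $Y_{(n,i)}(x)$ be the response of the $i$-th nearest neighbor of $x$ among $X_1,\dots,X_n$; ties in distance have probability zero. For $k<n$, put

$$\nu_n(A):=\frac1k\sum_{i=1}^k\mathbb I_{Y_{(n,i)}(x)\in A},\qquad F_n(y):=\nu_n((-\infty,y]),$$

and

$$t=t_{k,n}:=\ln n\left(1/\sqrt k+(k/n)^{1/d}\right).$$

The estimate $C_n(x)$ is a measurably chosen shortest member of the finite family

$$\left[F^{-1}_{n,up}(p+t),\;F^{-1}_{n,low}(p+1-\alpha-t)\right],\qquad 0<p<\alpha.\tag{3}$$

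Length means right endpoint minus left endpoint, and the length of $C_n(x)$ is denoted by $\Delta_n(x)$. The definition requires $t\le1-\alpha$. We take $k=k_n$ with

$$k_n/(\ln n)^2\to\infty,\qquad (\ln n)^dk_n/n\to0,\tag{4}$$

so that $t\to0$.

**Definition 1** ([7]; cf. [1]). *Let $S_{x,r}$ be the closed ball with center $x$ and radius $r$. The modified Lipschitz condition holds with constant $C^*$ if, for all $y\in\mathbb R$ and $x,z\in\mathbb R^d$,*

$$|F(y\mid x)-F(y\mid z)|\le C^*\mu(S_{x,\|x-z\|})^{1/d}.\tag{5}$$

The first theorem concerns the coverage probability (1), that is, $\pi_n(x)=\nu_x(C_n(x))$.

**Theorem 1.** *Assume (4). Then, whatever the conditional distribution of $Y$,*

$$\limsup_{n\to\infty}|\pi_n(x)-(1-\alpha)|\le2J(x)\tag{6}$$

*a.s. for $\mu$-almost all $x$. If (5) also holds, then for every $x$,*

$$\mathbb E\left\{\operatorname{dist}\big(\pi_n(x),[1-\alpha,\,1-\alpha+2J(x)]\big)\right\}=O\left(\ln n/\sqrt{k_n}\right)+O\left(\ln n\,(k_n/n)^{1/d}\right).\tag{7}$$

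Where $F(\cdot\mid x)$ is continuous, $J(x)=0$. Then (6) says that $\pi_n(x)\to1-\alpha$, and (7) bounds $\mathbb E|\pi_n(x)-(1-\alpha)|$. These are the two assertions of Theorem 2 in [7]. For $k_n$ of order $n^{2/(d+2)}$ the rate is $O(\ln n/n^{1/(d+2)})$.

The second theorem concerns the excess length.

**Theorem 2.** *Assume (4).*

*(i) Suppose that the conditional quantiles at $p^*$ and $p^*+1-\alpha$ are unique, or that (5) holds. Then, a.s. for $\mu$-almost all $x$,*

$$[\Delta_n(x)-\Delta^*(x)]^+\to0.$$

*(ii) Under (5), for every $x$ and $\ln n\ge2C^*$,*

$$\mathbb P\{\Delta_n(x)>\Delta^*(x)\}\le2n^{-2\ln n}+(2/e)^{k_n}.\tag{8}$$

*If $J(x)=0$, the same bound holds for $\mathbb P\{\Delta_n(x)\ge\Delta^*(x)\}$.*

This corresponds to Theorem 3 in [7]. The bound there has the larger second term $2e^{-3k_n/14}$, and is trivial for $\ln n<2C^*$.

The statements in [7] are printed without reference to atoms, but their proofs use identities such as $F(F^{-1}_{up}(p^*))=p^*$, and some correction is unavoidable. If $Y\equiv0$, then (5) holds, while $\pi_n(x)=1$ and $\Delta_n(x)=\Delta^*(x)=0$. Thus the terms $J(x)$ cannot be omitted, and the inequality inside (8) must in general be strict. Without (5), even $\liminf_n\pi_n(x)\ge1-\alpha$ can fail; see Remark 1.

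## 3 Proofs

Besides the Borel–Cantelli lemma, we use two textbook facts. The second is needed only for Theorem 2.

*Lebesgue differentiation.* If $g$ is bounded and measurable, then for $\mu$-almost all $x$ one has $\mu(S_{x,r})>0$ for all $r>0$, and

$$\frac1{\mu(S_{x,r})}\int_{S_{x,r}}g\,d\mu\to g(x)\qquad(r\downarrow0).$$

This is Lebesgue's theorem applied to $gf$ and to $f$, where $f$ is the density of $\mu$.

*Hoeffding's inequality* [9]. If $M$ is the average of $k$ independent $[0,1]$-valued variables and $s>0$, then each of $\mathbb P\{M-\mathbb EM\ge s\}$ and $\mathbb P\{\mathbb EM-M\ge s\}$ is at most $e^{-2ks^2}$.

Fix $x$, and write $\nu=\nu_x$, $J=J(x)$, $\pi_n=\pi_n(x)$. A *half-line* is a set $(-\infty,y]$ or $(-\infty,y)$. By taking left limits, (5) applies to both kinds. Since $r\mapsto\mu(S_{x,r})$ is continuous and vanishes at $0$, there is a ball $B_n$ centered at $x$ with $\mu(B_n)=k/n$. Put

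$$\bar\nu_n(A):=\mathbb P\{Y\in A\mid X\in B_n\}=\frac1{\mu(B_n)}\int_{B_n}\nu_z(A)\,\mu(dz).$$

**Lemma 1.** *For every Borel set $A$ and $s>0$,*

$$\mathbb P\{|\nu_n(A)-\bar\nu_n(A)|>s\}\le4e^{-ks^2/4}.$$

*Proof.* The count $N(A):=\#\{i\le n:X_i\in B_n,\ Y_i\in A\}$ is binomial with mean $k\bar\nu_n(A)$. The sample points in $B_n$ are the first $N(\mathbb R)$ neighbors of $x$. If $N(\mathbb R)\le k$, then $N(A)\le k\nu_n(A)$ and $N(A^c)\le k\nu_n(A^c)$. Otherwise both inequalities are reversed. In either case

$$k\nu_n(A)\ \text{ lies between }\ N(A)\ \text{ and }\ k-N(A^c),$$

and both of these have mean $k\bar\nu_n(A)$.

We may assume $s\le1$. A binomial variable $N$ with mean at most $k$ satisfies

$$\mathbb Ee^{\lambda(N-\mathbb EN)}\le e^{(e^\lambda-1-\lambda)\mathbb EN}\le e^{k\lambda^2}\qquad(|\lambda|\le1).$$

Markov's inequality with $\lambda=\pm s/2$ gives $\mathbb P\{|N-\mathbb EN|>ks\}\le2e^{-ks^2/4}$. Apply this to $N(A)$ and $N(A^c)$. □

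**Lemma 2.** *Suppose $2t<1-\alpha$. Let $T\subset\mathbb R$ be a finite nonempty set such that each component of $\mathbb R\setminus T$ has $\nu$-measure at most $\varepsilon$. Let $\delta_n$ be the maximum of $|\nu_n(A)-\nu(A)|$ over the half-lines $A$ with endpoint in $T$. Then*

$$-2\varepsilon-2\delta_n\le\pi_n-(1-\alpha-2t)\le2\max\{\varepsilon,J\}+2\delta_n.$$

*Proof.* Let $q$ be a lower or upper quantile of $F_n$ at level $u$. If $q\in T$, then (2) gives

$$F(q-)-\delta_n\le u\le F(q)+\delta_n,$$

where $F(q)-F(q-)\le J$. If $q$ lies in a component $(z,z')$, possibly unbounded, then

$$F(z)-\delta_n\le F_n(z)\le u\le F_n(z'-)\le F(z'-)+\delta_n,$$

and $F(q-)$ and $F(q)$ lie in $[F(z),F(z'-)]$, which has length at most $\varepsilon$.

In both cases $F(q-)\le u+\varepsilon+\delta_n$ and $F(q)\ge u-\varepsilon-\delta_n$, and both numbers are within $\max\{\varepsilon,J\}+\delta_n$ of $u$. Now write $C_n(x)=[q_1,q_2]$. Then $\pi_n=F(q_2)-F(q_1-)$, and the levels of $q_1$ and $q_2$ differ by $1-\alpha-2t$. □

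*Proof of Theorem 1.* For $\mu$-almost all $x$ the radius of $B_n$ tends to zero, and Lebesgue differentiation gives $\bar\nu_n(A)\to\nu(A)$ for all the countably many half-lines with rational endpoint. By (4), the bound in Lemma 1 is summable in $n$ for each $s>0$. Hence, for such $x$, almost surely

$$\nu_n(A)\to\nu(A)\quad\text{for every half-line $A$ with rational endpoint.}\tag{9}$$

Proof of (6): Let $\varepsilon>J$. All sufficiently short intervals have $\nu$-measure at most $\varepsilon$, since otherwise they would accumulate at an atom of mass at least $\varepsilon$. So Lemma 2 applies to $T=\{j/m:|j|\le m^2\}$ with a large fixed integer $m$. By (9), $\delta_n\to0$, and the upper limit in (6) is at most $2\varepsilon$. Let $\varepsilon\downarrow J$.

Proof of (7): Take $T=\{F^{-1}_{low}(j/k):1\le j<k\}$. By (2), Lemma 2 applies with $\varepsilon=1/k$, so the distance in (7) is at most $2t+2/k+2\delta_n$. Averaging (5) over $z\in B_n$ gives

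$$|\bar\nu_n(A)-\nu(A)|\le C^*(k/n)^{1/d}$$

for every half-line $A$. Apply Lemma 1 with $s=\ln n/\sqrt k$ to the at most $2k$ half-lines with endpoint in $T$. Since $\delta_n\le1$,

$$\mathbb E\delta_n\le C^*(k/n)^{1/d}+\ln n/\sqrt k+8k\,n^{-(\ln n)/4}=O(t).$$

□

*Proof of Theorem 2.* Put $a=F^{-1}_{up}(p^*)$ and $b=F^{-1}_{low}(p^*+1-\alpha)$, so that $\Delta^*(x)=b-a$. The choice $p=p^*$ in (3) shows that, for all real $a'$ and $b'$,

$$F_n(a'-)\le p^*+t\ \text{ and }\ F_n(b')\ge p^*+1-\alpha-t\quad\Longrightarrow\quad\Delta_n(x)\le b'-a'.\tag{10}$$

Proof of (ii): Let $S$ be a ball centered at $x$ with $\mu(S)=2k/n$, and let $N$ count the sample points in $S$. Then

$$\mathbb P\{N<k\}\le2^k\,\mathbb E2^{-N}=2^k(1-k/n)^n\le(2/e)^k.$$

If $2k\ge n$, take $S=\mathbb R^d$ instead, so that $N\ge k$ always.

Condition on $X_1,\dots,X_n$ with $N\ge k$. The $k$ neighbors lie in $S$. For a half-line $A$, the variable $\nu_n(A)$ is an average of $k$ independent indicators, and by (5) its mean differs from $\nu(A)$ by at most

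$$C^*(2k/n)^{1/d}\le\ln n\,(k/n)^{1/d}=t-\ln n/\sqrt k.$$

By Hoeffding's inequality, each of

$$F_n(a-)\le F(a-)+t,\qquad F_n(b)\ge F(b)-t$$

fails with conditional probability at most $n^{-2\ln n}$. When both hold, (2) and (10) give $\Delta_n(x)\le b-a$. This proves (8).

If $J=0$, use $(-\infty,a]$ in place of $(-\infty,a)$ to get $F_n(a)\le F(a)+t=p^*+t$. Since $F_n$ is constant immediately to the right of $a$, (10) applies with some $a'>a$. Hence $\Delta_n(x)<b-a$.

Proof of (i): Under (5), apply the Borel–Cantelli lemma to (8). If the quantiles are unique, take rationals $a'<a$ and $b'>b$. Then $F(a'-)<p^*$ and $F(b')>p^*+1-\alpha$. By (9) and (10), almost surely $\Delta_n(x)\le b'-a'$ for all large $n$. Let $a'\uparrow a$ and $b'\downarrow b$. □

**Remark 1.** Atoms that move with $x$ can cause undercoverage. Let $\alpha=0.1$, let $X$ be uniform on $[0,1]$, and let $Y=ZX$, where $Z$ is an independent Bernoulli variable with mean $0.15$. For $0<x<1$, Lemma 1 gives $F_n(0)\to0.85$ and $F_n(x-)\to0.925$ a.s. Eventually every interval in (3) starts at $0$, and the one with $p=0.01$ ends before $x$. Hence $C_n(x)$ contains $0$ but not $x$, and $\pi_n(x)=0.85<1-\alpha$.

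**Remark 2.** Without a feature vector, as in Theorem 1 of [7], one takes $k=n$ and $t=\ln n/\sqrt n$. Lemma 2 and (10) are unchanged, and Hoeffding's inequality applies directly. For $2t<1-\alpha$ and $s>0$, the distance in (7) exceeds $2t+2/n+2s$ with probability at most $4ne^{-2ns^2}$. Both assertions of Theorem 2(ii) hold with the bound $2n^{-2\ln n}$.
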